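# TRACKING A REGIME SWITCHING MARKOV CHAIN WITH UNKNOWN MIXING TIME: A CUBE-ROOT LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain on $S$ states is observed for $n$ steps. Its unknown transition matrix is constant on each of $K$ time intervals, every matrix has mixing time at most $\tau$, and the invariant distributions overlap pairwise by a fixed small amount. The aim is to track the current invariant distribution. If either $K$ or $\tau$ is known, a cumulative mean square error of order $K\tau$ is attainable, up to powers of $\log n$. We determine the cost of knowing neither. For large $S$, $S\le n\le e^{\sqrt S}$, and $B\ge S^{1/3}$, the minimax error over all such models with $K\tau\le B$ is $\min\{n,S^{1/3}B\}$, up to a factor $O(\log^5 n)$. The upper bound comes from a polynomial-time algorithm that uses a test for switching whose validity needs no mixing assumption. The lower bound comes from a rapidly mixing switching system that imitates a slowly mixing homogeneous chain. We also show that the factor $S^{1/3}$ disappears when every regime lasts at least of order $\tau\sqrt S\log^2 n$ steps.

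**Key words.** regime switching, tracking capability, invariant distribution, mixing time, metastability, minimax adaptation

**AMS subject classifications.** 60J10, 62M05, 62C20, 62L20, 93E10

## 1. Introduction

We study how accurately the invariant distribution of a Markov chain can be tracked from a single trajectory when the transition matrix changes from time to time. The observer knows neither how often the matrix changes nor how fast the chain mixes. We find that a wide separation of these two time scales does not by itself make tracking possible. In the worst case, the separation must grow like the cube root of the number of states.

**Motivation.** Yin, Krishnamurthy, and Ion [17] track the invariant distribution of a chain modulated by a slow Markovian parameter. They use an exponentially weighted occupation measure and show that its limit solves a randomly switching ODE. The transition matrices are held fixed in their analysis, and the step size is matched to the switching rate.

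The same switching behavior also arises when nothing switches. A homogeneous chain that moves rarely between several basins has an occupation measure that wanders in the same way. These two explanations call for opposite responses. If the observed phases are regimes, the tracker should follow them. If they are basins, it should average over them. Knowledge of the mixing time or of the switching rate settles the choice. Our question is how far the trajectory itself can settle it.

**Applications.** In discrete stochastic optimization [1, 17], the chain is a random search, and the optimum is estimated by its most probable state. The mixing time of a local search depends on barriers in the unknown objective function. The same difficulty occurs in monitoring a Markov chain Monte Carlo sampler with a changing target, or the average reward of a fixed policy in a changing environment.

**Outline.** Suppose that $n$ steps are divided into $K$ sojourns of constant transition matrix, that all mixing times are at most $\tau$, and that any two of the invariant distributions have a mass $\gamma>0$ in common. Let $\mathcal L$ be the sum over time of the mean square Euclidean tracking errors. We prove the following.

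- A tracker that knows $K$, or one that knows $\tau$, achieves $\mathcal L=O(K\tau\log^4n)$ (Proposition 4.3).
- A polynomial-time tracker that knows only $S$ and $n$ achieves $\mathcal L=O(\gamma^{-1}S^{1/3}K\tau\log^5n)$ (Corollary 4.2).
- The factor $S^{1/3}$ is unavoidable. For $\gamma\le1/400$, large $S$, $S\le n\le e^{\sqrt S}$, and $B\ge S^{1/3}$, every tracker has $\mathcal L\ge c\min\{n,S^{1/3}B\}$ on some model with $K\tau\le B$ (Theorem 5.1).
- More generally, one can pay a factor $R$ on $K\tau$, plus the time spent in sojourns shorter than about $\tau\sqrt{S/R}$. For fixed $\gamma\le1/400$, $n\ge S$, and $R$ below $S^{1/3}$, this trade-off is optimal up to logarithms (Theorems 4.1 and 5.2).

The exponent has a simple heuristic explanation. Suppose the data show $r$ phases, each lasting $\lambda$ internal mixing times. If the phases are regimes, about $(r\lambda)^2/S$ states are visited in phases of different kinds. A homogeneous chain can account for only about $r$ such coincidences, since at each of them it risks changing basin. The ambiguity therefore lasts until $r\lambda^2\approx S$. Wrongly following the phases costs a factor $r$, and wrongly averaging them costs a factor $\lambda$. The worst case is $r\approx\lambda\approx S^{1/3}$.

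**Context.** The classical theory of tracking is presented in [5]. For independent observations, adaptation to an unknown amount of variation is possible at logarithmic cost [2, 13]. For a homogeneous chain, stochastic optimization can likewise adapt to an unknown mixing time [8]. Our results show that in tracking the two kinds of adaptation cannot be combined at such a cost.

Estimating the mixing time is an expensive way around the problem, since it takes at least of order $S$ observations [11]. Without Markov structure, even consistent testing of homogeneity is impossible [14]. Exact tests of the Markov hypothesis that need no mixing assumption are given in [6], but tracking also requires quantitative bounds on power. In average reward reinforcement learning, the optimal bounds of Wei and Luo [16] require knowledge of either the diameter or the amount of nonstationarity. That alternative resembles Proposition 4.3, although our lower bound concerns tracking and does not settle their problem. To our knowledge, the cost of knowing neither time scale has not been determined before.

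Several tools are borrowed. Keeping or discarding multiscale coefficients comes from [7], and is used online in [2]. Collisions of random walks are used to study mixing in [4, 10]. Poissonization, and the hiding of light states behind heavier ones, come from lower bounds for testing closeness of distributions [3, 15]. No theorem of [17] is used. We measure the error from the realized invariant distribution, whereas [17, Theorem 3.1] centers at its expectation.

Section 2 gives the model and the algorithm. Section 3 analyzes the test for switching, and section 4 bounds the mean square error. Section 5 proves the lower bounds. Section 6 treats Markovian parameters and discrete stochastic optimization.

Throughout, $n\ge4$ and $\ell=\lceil\log_2n\rceil$. We write $|\cdot|$ for Euclidean norm or cardinality and $\|\cdot\|$ for total variation distance. The letters $c$ and $C$ denote positive absolute constants whose values may change.

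## 2. Formulation of the problem

The observations $X_0,\dots,X_n$ take values in $\mathcal S=\{1,\dots,S\}$. We use three conditions.

**(S)** There are deterministic stochastic matrices $A_1,\dots,A_n$ such that
$$P(X_t=y\mid X_0,\dots,X_{t-1})=A_t(X_{t-1},y).$$
The set $\{1,\dots,n\}$ is partitioned into $K$ intervals, called *sojourns*, on each of which $A_t$ is constant. The law of $X_0$ is arbitrary. We call these data a *schedule*.

**(T)** Each $A_t$ has an invariant distribution $\pi_t$, and for an integer $\tau\ge1$,
$$\max_{t,x}\|A_t^\tau(x,\cdot)-\pi_t\|\le1/4.$$

**(O)** For some $\gamma\in(0,1]$ and all $s,t$,
$$\sum_x\min\{\pi_s(x),\pi_t(x)\}\ge\gamma.$$

Condition (T) implies $\|A_t^j(x,\cdot)-\pi_t\|\le2^{-\lfloor j/\tau\rfloor}$; see [12, section 4.5]. Reversibility is not assumed.

A *tracker* computes $\widehat\pi_t$ from $X_0,\dots,X_t$, possibly with randomization. Its loss is
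$$\mathcal L=\sum_{t=1}^n\mathbf E|\widehat\pi_t-\pi_t|^2.$$
For $\Lambda\ge1$, let $W_\Lambda$ be the total length of the sojourns that are shorter than $\Lambda\tau$. Clearly
$$W_\Lambda\le\Lambda K\tau.\tag{2.1}$$

*Remark 2.1.* Some overlap condition is necessary. A two-state chain that flips with probability $n^{-1/2}$ has $K=1$, $\tau=O(\sqrt n)$, and $\pi_t=(1/2,1/2)$. The same observed law results from sampling a path $\xi$ of this chain in advance and letting both rows of $A_t$ be the point mass at $\xi_t$. Then $\tau=1$, $\mathbf EK=O(\sqrt n)$, and $\pi_t$ is a point mass. Every tracker has loss at least $cn$ in one of the two cases.

*Remark 2.2.* It suffices to track the scalar $m_t=\sum_x\pi_t(x)f(x)$ for a given $f:\mathcal S\to[0,1]$. To see this, pad $\pi_t$ with zeros to a dimension $S'<2S$ that is a power of two. Let $\omega_1,\dots,\omega_{S'}$ be the rows of a Hadamard matrix. Track each $f_j=(1+\omega_j)/2$ by $\widehat m^j_t$, and let $\widehat\pi_t$ consist of the first $S$ coordinates of $S'^{-1}\sum_j(2\widehat m_t^j-1)\omega_j$. Orthogonality gives
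$$|\widehat\pi_t-\pi_t|^2\le\frac4{S'}\sum_j(\widehat m^j_t-m^j_t)^2.\tag{2.2}$$
From here through section 4, $f$ is fixed.

### 2.1. Collision test

Let $J=[t_0,t_1]$ be an interval of times, $w\in\{1,\dots,n\}$, and $u\in\{0,1/n,\dots,1\}$. For $t_0\le s\le t_1-w$, put
$$Y_s=\frac1w\sum_{j=1}^wf(X_{s+j}).$$
Call $s$ *low* if $Y_s\le u$ and *high* otherwise. A *run* is a maximal interval of times of the same kind. A *cell* is a nonempty intersection of a run with an interval $(iw,(i+1)w]$. A low cell $D$ and a high cell $D'$ are *linked* if $X_s=X_{s'}$ for some $s\in D$ and $s'\in D'$.

Consider the linear inequalities
$$y_D\ge0,\qquad y_D+y_{D'}\ge1\ \text{ for linked }D,D',\qquad\sum_{D\subset\varrho}y_D\le10\ell\ \text{ for each run }\varrho.\tag{2.3}$$
We say that $J$ is *rejected* if (2.3) is infeasible for some $(w,u)$. This can be decided in polynomial time from the observations in $J$.

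### 2.2. Adaptive algorithm

For $a\ge0$ and $1\le i\le n/2^a$, let $\bar f_{a,i}$ be the average of $f(X_t)$ over $((i-1)2^a,i2^a]$. Set $\bar f_{a,0}=0$, and define
$$d_{a,i}=\bar f_{a,i}-\bar f_{a+1,\lfloor i/2\rfloor}.$$
This coefficient becomes available at time $i2^a$. Define $\delta_{a,i}$ in the same way, with $m_t$ in place of $f(X_t)$. By telescoping,
$$m_t=\sum_{a:\,2^a\le t}\delta_{a,\lfloor t/2^a\rfloor}.\tag{2.4}$$
For $i\ge2$ and $0\le b\le\ell$, say that $d_{a,i}$ is in *class* $(a,b)$ if $2^{-b-1}<|d_{a,i}|\le2^{-b}$.

**ALGORITHM 1** (with an integer parameter $1\le R\le S$).

a. `Step 1:` (Epochs) The first epoch begins at time 1. An epoch beginning at $t_0$ ends at the first $t$ for which $[t_0,t]$ is rejected, or at $n$. The next epoch begins at the following time.

b. `Step 2:` (Selection) Keep every $d_{a,1}$. In each epoch, keep the first $60R\ell$ coefficients of each class that become available. Set $\widehat d_{a,i}=d_{a,i}$ for kept coefficients and $\widehat d_{a,i}=0$ for all others.

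c. `Step 3:` (Estimate) Let $\widehat m_t$ be the projection onto $[0,1]$ of $\sum_{a:\,2^a\le t}\widehat d_{a,\lfloor t/2^a\rfloor}$.

The algorithm thus follows a limited number of fluctuations of each duration and size. Its allowance is renewed only when the test finds evidence that the matrix has changed. It does not use $K$, $\tau$, or $\gamma$.

## 3. Switching versus slow mixing

We first show that a homogeneous chain is unlikely to be rejected, however slowly it mixes.

**THEOREM 3.1.** *Assume only* (S). *With probability at least $1-4n^{-2}$, no interval contained in a sojourn is rejected.*

*Proof.* Fix $w$, $u$, and a sojourn with matrix $A$ and last time $t^*$. Let $H$ be the set of states $x$ such that the homogeneous $A$-chain started at $x$ has $P(Y_0>u)\ge1/2$. Mark a low time $s$ if $X_s\in H$, and mark a high time $s$ if $X_s\notin H$. Put $y_D=1$ if $D$ contains a marked time, and $y_D=0$ otherwise.

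If a low time and a high time carry the same state, one of them is marked. The link constraints therefore hold, and it remains to check the run constraints.

Fix a time $t$ in the sojourn. Let $\sigma_1$ be the first visit to $H$ at or after $t$, and let $\sigma_{j+1}$ be the first visit at or after $\sigma_j+w$. Say that trial $j$ succeeds if $\sigma_j+w\le t^*$ and $Y_{\sigma_j}\le u$. Its outcome is known by time $\sigma_{j+1}$. By the strong Markov property, its success probability given the past at $\sigma_j$ is at most $1/2$. Hence the first $5\ell$ trials all succeed with probability at most $n^{-5}$.

Suppose that a low run starting at $t$ has more than $10\ell$ marked cells. Taking alternate marked cells gives $5\ell$ visits to $H$ in the run, at mutual distances at least $w$. Then $\sigma_1,\dots,\sigma_{5\ell}$ lie in the run, and all these trials succeed.

High runs are treated in the same way, using the complement of $H$. A union bound over $t,w,u$ and the two kinds of run gives $2n^2(n+1)n^{-5}\le4n^{-2}$. □

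The analysis of power needs two lemmas. Put $\beta=500\tau\ell$.

**LEMMA 3.2.** *Assume* (S) *and* (T). *With probability at least $1-2n^{-2}$, every interval $I$ contained in a sojourn satisfies*
$$\Big|\sum_{t\in I}(f(X_t)-m_t)\Big|\le\sqrt{\beta|I|}.\tag{3.1}$$

*Proof.* The bound is trivial if $|I|<\tau$. Otherwise, let $Z$ be the sum and reveal the trajectory in $I$ in at most $2|I|/\tau$ pieces of length at most $\tau$. At every stage, the conditional expectation of the unrevealed part of $Z$ has absolute value at most $\sum_{j\ge1}2^{-\lfloor j/\tau\rfloor}\le2\tau$.

The Doob martingale of $Z$ thus starts within $2\tau$ of zero and has increments bounded by $5\tau$. Azuma's inequality yields
$$P(|Z|>2\tau+x)\le2\exp\big(-x^2/(100\tau|I|)\big).$$
Take $x=20\sqrt{\tau|I|\ell}$ and sum over at most $n^2$ intervals. □

**LEMMA 3.3.** *Let $U_1,\dots,U_N,V_1,\dots,V_N$ be independent $\mathcal S$-valued random variables. Let $p$ and $p'$ be the averages of the laws of the $U_j$ and of the $V_j$. If $\sum_x\min\{p(x),p'(x)\}\ge\gamma$, then*
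$$P(U_i\ne V_j\text{ for all }i,j)\le\exp\Big(-\frac13\min\Big\{\gamma N,\frac{\gamma^2N^2}S\Big\}\Big).$$

*Proof.* Let $F=\{U_1,\dots,U_N\}$ and $v_x=N\min\{p(x),p'(x)\}$. Given $F$, the probability in question is at most $e^{-Np'(F)}\le\prod_{x\in F}e^{-v_x}$.

Occupancy counts of independent balls, not necessarily identically distributed, are negatively associated [9]. In particular, the expectation of a product of nonnegative nonincreasing functions of distinct counts is at most the product of their expectations. Since $P(x\notin F)\le e^{-v_x}$, we obtain the bound
$$\prod_xe^{-v_x}(2-e^{-v_x})=\exp\Big(-\sum_x\phi(v_x)\Big),\qquad\phi(v)=v-\log(2-e^{-v}).$$
The derivative $\phi'(v)=1-(2e^v-1)^{-1}$ is increasing and is at least $2v/(1+2v)$. Thus $\phi$ is increasing and convex, and $\phi(v)\ge\min\{v,v^2\}/3$. Jensen's inequality gives $\sum_x\phi(v_x)\ge S\phi(\gamma N/S)$, which proves the claim. □

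For the rest of this section and in section 4, set
$$M=50\ell,\qquad\Lambda=10^4\ell^2\gamma^{-1}\sqrt{S/R}.\tag{3.2}$$
A sojourn is *long* if its length is at least $\Lambda\tau$, and *short* otherwise. Its *value* is the common value of $m_t$ on it. Two long sojourns, with lengths $L,L'$ and values $m,m'$, form a *contrast* if
$$\min\{L,L'\}(m-m')^2\ge256M\beta.\tag{3.3}$$
Contrasts are *disjoint* if they share no sojourn.

**THEOREM 3.4.** *Assume* (S), (T), *and* (O). *With probability at least $1-4n^{-2}$, the conclusion of Lemma 3.2 holds and every interval containing $2R\ell$ disjoint contrasts is rejected.*

*Proof.* Fix such an interval $J$. All choices in Steps 1 and 2 depend only on $J$ and the schedule.

*Step 1: a common threshold.* By (3.3), each gap $|m-m'|$ lies in $[8/n,1]$. Hence there is a $\Delta\ge1/n$ such that $2R$ of the contrasts have gaps in $(4\Delta,8\Delta]$. Order these contrasts by their midpoints $(m+m')/2$. Choose a grid point $u$ within $1/n$ of the $R$th midpoint.

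The lower sojourns of the first $R$ contrasts have values below $u-\Delta$. The upper sojourns of the last $R$ have values above $u+\Delta$. Put $w=\lceil\beta/\Delta^2\rceil$. By (3.3), each of these $2R$ sojourns has length at least $4M\beta/\Delta^2\ge2Mw$.

*Step 2: separated samples.* In each selected sojourn, of length $L$ say, take $2M$ consecutive intervals of length $\lfloor L/(2M)\rfloor\ge w$. Call the odd-numbered ones *groups*. There are $g=RM$ lower groups and $g$ upper groups. Each group is followed by at least $w$ times of its sojourn that belong to no group.

Let $k=\lceil18\gamma^{-1}\sqrt{S/R}\,\rceil$. By (3.2), each group has length at least $5\tau\ell k$. In a group beginning at time $t+1$, sample the chain at the times $t+5\tau\ell j$, $1\le j\le k$. By (T) and successive coupling, the joint law of all the samples is within $n2^{-5\ell}\le n^{-4}$, in total variation, of the product of the corresponding invariant distributions.

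*Step 3: a large matching.* Join a lower group to an upper group if their samples share a state. If a maximal matching has at most $g/2$ edges, then there are $g/2$ lower groups and $g/2$ upper groups with no edge between them.

For a fixed choice of these groups, apply Lemma 3.3 under the product law, with $N=gk/2$. Its overlap hypothesis follows from (O) and the concavity of the minimum. Both $\gamma N$ and $\gamma^2N^2/S$ are at least $9g$. Therefore a matching with more than $g/2$ edges exists, except with probability
$$4^ge^{-3g}+n^{-4}\le2n^{-4}.$$

*Step 4: infeasibility.* Suppose that (3.1) holds and that this matching exists. Whenever $[s,s+w]$ lies in a sojourn, $Y_s$ is within $\Delta$ of the value of that sojourn. Thus all groups of a lower sojourn lie in one low run, and all groups of an upper sojourn lie in one high run.

No cell meets two groups. The matching therefore gives more than $g/2=25R\ell$ links whose cells are all distinct and lie in at most $2R$ runs. The link constraints force the total weight of these cells above $25R\ell$. The run constraints bound it by $20R\ell$. Hence $J$ is rejected.

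A union bound over $J$, together with Lemma 3.2, completes the proof. □

## 4. Mean square error

**THEOREM 4.1.** *Assume* (S), (T), *and* (O), *and let $\Lambda$ be given by* (3.2). *For every $f:\mathcal S\to[0,1]$, Algorithm 1 satisfies*
$$\sum_{t=1}^n\mathbf E(\widehat m_t-m_t)^2\le C\big(\ell^5RK\tau+\ell^3W_\Lambda\big).\tag{4.1}$$
*The tracker obtained from it by Remark 2.2 satisfies the same bound on $\mathcal L$.*

*Proof.* The second assertion follows from (2.2). The exceptional events of Theorems 3.1 and 3.4 contribute at most $8/n$ to (4.1), so we work outside them. By (2.4) and the Cauchy–Schwarz inequality,
$$\sum_t(\widehat m_t-m_t)^2\le(\ell+1)\sum_a\sum_i2^a(\widehat d_{a,i}-\delta_{a,i})^2.\tag{4.2}$$
Fix $a$, put $h=2^a$, and suppress the indices. It suffices to bound the inner sum by $C(\ell^3RK\tau+\ell W_\Lambda)$.

*Step 1: windows.* By (3.1) and the Cauchy–Schwarz inequality, the term $i=1$ is at most $\beta K$. For $i\ge2$, the coefficient is computed from an interval $I\subset((i-3)h,ih]$ ending at $ih$, which we call its *window*. Each time belongs to at most three windows.

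Let $K(I)$ be the number of sojourns meeting $I$. Let $W(I)$ be the number of times in $I$ that lie in short sojourns. Again by (3.1),
$$h(d-\delta)^2\le4\beta K(I).\tag{4.3}$$
Call $I$ *pure* if $K(I)=1$, in which case $\delta=0$, and *mixed* otherwise. A mixed window that meets a sojourn contains one of its endpoints. Thus each sojourn meets at most six mixed windows, and
$$\sum_{I\text{ mixed}}K(I)\le6K,\qquad\sum_IW(I)\le3W_\Lambda.\tag{4.4}$$
In particular, there are at most $3K$ mixed windows.

*Step 2: kept coefficients.* By Theorem 3.1, every epoch ended by a rejection contains a change of sojourn. There are therefore at most $K$ epochs. By (4.3), the kept pure coefficients contribute at most
$$K(\ell+1)\cdot60R\ell\cdot4\beta\le C\ell^3RK\tau.$$
The kept mixed coefficients contribute at most $24\beta K$.

*Step 3: reduction for discarded coefficients.* A discarded pure coefficient costs nothing. A discarded mixed one costs $h\delta^2\le2hd^2+8\beta K(I)$. By (4.4), it remains to bound the sum of $hd^2$ over discarded mixed coefficients.

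Those in no class have $|d|\le1/n$ and contribute at most 1. For class $(a,b)$, put $\eta=h4^{-b}$, so that
$$\eta/4<hd^2\le\eta\le h.$$
The classes with $\eta\le16\beta$ contribute at most $48\beta K$ altogether. Now fix a class with $\eta>16\beta$. By (4.3), all its windows are mixed. Put $P_0=72\cdot256M$, and call a window of this class *strong* if
$$\eta>P_0\big(\beta K(I)+W(I)\big).\tag{4.5}$$

*Step 4: a strong window meets both sojourns of a contrast.* By (4.3) and (4.5), $h(d-\delta)^2\le\eta/36$. Hence $h\delta^2\ge\eta/9$.

Since $W(I)<\eta/72<|I|$, some long sojourn meets $I$. Choose the longest such sojourn, and let $m^*$ be its value. The number $\delta$ is a difference of two averages, each over at least $h$ times in $I$. It follows that
$$\sum_{t\in I}(m_t-m^*)^2\ge h\delta^2/4\ge\eta/36.$$
Short sojourns contribute at most $\eta/72$ to this sum. So some long sojourn meeting $I$, of length $L$ and value $m$, satisfies
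$$L(m-m^*)^2\ge\frac{\eta}{72K(I)}>256M\beta.$$
It forms a contrast with the chosen sojourn, which is at least as long.

*Step 5: an epoch has at most $30R\ell$ strong windows of this class.* Consider those ending in the epoch $[t_0,t_1]$. Remove the windows that meet the sojourn of $t_0$ or the sojourn of $t_1$; there are at most 12. The contrasts of the remaining windows lie in $[t_0,t_1-1]$. Each of these contrasts shares a sojourn with those of at most ten other windows.

If $22R\ell$ windows remained, a greedy selection would give $2R\ell$ disjoint contrasts. By Theorem 3.4, $[t_0,t_1-1]$ would be rejected, contrary to the definition of an epoch. Since $12+22R\ell\le30R\ell$, the assertion follows.

*Step 6: conclusion.* If a member of the class is discarded in an epoch, the class has more than $60R\ell$ members in that epoch. At least half of them are not strong. The sum of $hd^2$ over all these members is therefore at most
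$$2P_0\sum_I\big(\beta K(I)+W(I)\big),$$
where the sum is over their windows. Summing over epochs and classes and using (4.4), we obtain
$$2P_0(6\beta K+3W_\Lambda)\le C(\ell^2K\tau+\ell W_\Lambda).$$
Together with Steps 1–3 and (4.2), this proves (4.1). □

**COROLLARY 4.2.** *Assume* (S), (T), *and* (O).

(i) *With $R=\lceil S^{1/3}\rceil$, we have $\mathcal L\le C\gamma^{-1}\ell^5S^{1/3}K\tau$.*

(ii) *With $R=1$, we have $\mathcal L\le C\ell^5K\tau$ whenever every sojourn has length at least $10^4\gamma^{-1}\ell^2\sqrt S\,\tau$.*

*Proof.* For (i), use (2.1). In (ii), $W_\Lambda=0$. □

For comparison, knowledge of either time scale removes the dependence on $S$.

**PROPOSITION 4.3.** *Assume* (S) *and* (T). *A tracker that is given $\tau$, or one that is given $K$, can achieve $\mathcal L\le C\ell^4K\tau$.*

*Proof.* Always keep the coefficients with $i=1$, and use Lemma 3.2 and (4.2)–(4.4).

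Given $\tau$, keep the other coefficients exactly when $hd^2>4\beta$. No pure coefficient is kept, and each mixed coefficient costs at most $C\beta K(I)$.

Given $K$, use a single epoch and keep the first $3K$ coefficients of each class. The kept coefficients cost at most $C\ell\beta K$ per scale. A class with a discarded member contains a pure window, so it has $\eta\le16\beta$. Step 3 above then bounds the cost of the discarded coefficients. □

## 5. Lower bounds

Let $\gamma_0=1/400$. Let $\mathcal R(S,n,B,\gamma)$ be the infimum over trackers of the supremum of $\mathcal L$ over all schedules satisfying (S), (T), (O), and $K\tau\le B$. The tracker may depend on $S,n,B$, and $\gamma$.

**THEOREM 5.1.** *There is an absolute constant $S_0$ such that, if $S\ge S_0$, $S\le n\le e^{\sqrt S}$, $B\ge S^{1/3}$, and $0<\gamma\le\gamma_0$, then*
$$c\min\{n,S^{1/3}B\}\le\mathcal R(S,n,B,\gamma)\le C\min\{n,\gamma^{-1}\ell^5S^{1/3}B\}.$$

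The next result shows that the relation between $R$ and $\Lambda$ in Theorem 4.1 is also sharp, up to logarithms.

**THEOREM 5.2.** *Let $n\ge S$ and $R,\Gamma,\Lambda\ge1$. Suppose that a tracker satisfies*
$$\mathcal L\le RK\tau+\Gamma W_\Lambda$$
*for all schedules obeying* (S), (T), *and* (O) *with $\gamma=\gamma_0$. Then $R(R+\Gamma\Lambda)^2\ge cS$.*

Both theorems follow from one construction. It can be repeated $q$ times, and it defeats even estimators that see the entire trajectory. The loss is therefore not confined to an initial learning period.

**PROPOSITION 5.3.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $r\ge4$, $\lambda\ge C_0$, and $q\ge1$ be integers, put $N=r\lambda$, and suppose that*
$$C_0r\lambda^2\le S,\qquad q\le e^{N/C_0}.$$
*Let $n'=q(N+1)-1$. For any estimates of $\pi_1,\dots,\pi_{n'}$ computed from $X_0,\dots,X_{n'}$, there is a schedule with overlap $\gamma_0$ and loss at least $c_0qN$, of one of two kinds:*

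- *slow: $K=2q-1$ and $\tau=6\lambda$;*
- *fast: $K\le900qr$ and $\tau=2$.*

We construct two random schedules, each consisting of $q$ independent *rounds* of $N$ steps. Throughout, $C_0$ is taken sufficiently large.

Put $s=\lfloor S/5\rfloor$. Reserve three states $\star,z_0,z_1$, and call the others *labels*. A round is generated by a finite set of *atoms* that *ring* in continuous time. Two of the atoms are $z_0$ and $z_1$, and their rings are recorded as these states.

The other atoms are *light*. Each light atom receives a first and a second label. All labels are drawn uniformly without replacement, afresh in each round. A ring of a light atom is recorded by its first label, unless the preceding record is that label, in which case the second is used. The first $N$ records form the round.

We set $X_0=\star$ and separate consecutive rounds by one step to $\star$. To force a step to a state $y$, we use the matrix $F_y$ that sends every $x\ne y$ to $y$ and whose row $y$ is $\frac12\delta_y+\frac12\mathrm{Unif}(\mathcal S)$. Here $\delta_y$ is the point mass at $y$. Every row gives $y$ mass at least $1/2$. Hence $F_y$ satisfies (T) with $\tau=2$, and its invariant distribution is at least $1/(4S)$ at every state. We use $F_y$ only when the current state differs from $y$.

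### 5.1. The slow model

A round has a hidden *color* $\theta(t)\in\{0,1\}$, with $\theta(0)$ uniform. Its atoms are as follows, all counts being independent.

- The atom $z_i$ rings at rate 1 while $\theta(t)=i$.
- For each $i$, there are $\mathrm{Poisson}(s)$ *plain* atoms of color $i$. Each rings at rate $1/s$ while $\theta(t)=i$.
- There are $G=r+\mathrm{Poisson}(r)$ *gates*. Each has two independent Poisson clocks of rate $1/N$. Both clocks make the gate ring, and the first also flips the color.

Call the round *regular* if both plain counts lie in $[0.99s,1.01s]$ and $G\le N/100$. This fails with probability at most $Ce^{-cN}$. A regular round has enough labels. On irregular rounds, here and below, define the schedule arbitrarily.

Condition on the counts and labels of a regular round. After $z_i$ or a plain atom rings, the record determines the color. After a gate rings, the color is uniform given all records so far, because the two clocks have equal rates. The records therefore form a *homogeneous* Markov chain. Extend its matrix by using a uniform color at $\star$ and at unused labels.

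The total gate rate is $\kappa=2G/N\in[2/\lambda,0.02]$. The total rate of all rings under color $i$ is a number $\rho_i\in[1.99,2.03]$. Every row of the matrix chooses a uniformly random gate with probability at least $\kappa/2.03$. Any two rows use the same label for at least $G-2\ge G/2$ gates, so they share mass at least $1/(3\lambda)$. Thus (T) holds with $\tau=6\lambda$.

The colors in force at successive steps form a two-state chain that leaves $i$ with probability $\kappa/(2\rho_i)$. Its invariant weights are $\rho_i/(\rho_0+\rho_1)$. Consequently,
$$\pi(z_1)=\frac1{\rho_0+\rho_1}\in[0.24,0.26].\tag{5.1}$$
Similarly, each plain atom has invariant probability $1/(s(\rho_0+\rho_1))$. At least half of this mass is on its first label, which therefore has mass at least $1/(4S)$.

### 5.2. The fast model

The *trace* of an atom is its set of ring times in $[0,N]$. We describe Poisson processes of nonempty traces by their densities with respect to Lebesgue measure on $\{t_1<\dots<t_k\}$, $k\ge1$.

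In the slow model, call a gate *active* if it is one of the $r$ fixed gates or if its first clock rings in $[0,N]$. Condition only on $\theta(0)$ and on the clocks of the active gates in $[0,N]$. These determine $\theta(\cdot)$ on that interval.

By Poisson thinning, the traces of the other gates form a Poisson process with density
$$\iota(t_1,\dots,t_k)=re^{-2}N^{-k}.$$
Let $T_i$ be the time spent in color $i$. The plain traces form an independent Poisson process with density
$$\widetilde\nu(t_1,\dots,t_k)=\begin{cases}s^{1-k}e^{-T_i/s}&\text{if }\theta(t_1)=\dots=\theta(t_k)=i,\\0&\text{if both colors occur.}\end{cases}$$

Now consider $\mathrm{Poisson}(s)$ *common* atoms, each ringing at rate $1/s$ *whatever the color*. Their traces have density $\nu=s^{1-k}e^{-N/s}$. The key inequality is
$$\nu\le\widetilde\nu+\iota.\tag{5.2}$$
On traces of one color, it holds because $T_i\le N$. A trace with both colors has $k\ge2$. Since $N\le s$, we then have
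$$\frac\nu\iota\le\frac{e^2s}r\Big(\frac Ns\Big)^k\le\frac{e^2r\lambda^2}s\le1.$$

A fast round is defined as follows. Generate the active gates, the color, and the rings of $z_0,z_1$ as before. Add the common atoms. Then sample a conditionally independent Poisson process of traces with density $\widetilde\nu+\iota-\nu$, and add one light atom with each of these traces. These last atoms and the active gates are called *planted*.

By superposition, the color, the rings of $z_0,z_1$, and the unordered collection of light traces have *exactly the same joint law* in the two models.

The expected number of rings is $N$ under both $\nu$ and $\widetilde\nu$. Hence the expected number of planted rings equals the expected number of gate rings in the slow model:
$$\mathbf E(\text{number of planted rings})=4r.\tag{5.3}$$
For the same reason, the total mass of $\widetilde\nu+\iota-\nu$ is at most the expected number of rings under $\iota$, which is $r/e$.

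Call a fast round *regular* if the number of common atoms lies in $[0.99s,1.01s]$, at most $s$ atoms are planted, and at least $N$ rings occur in $[0,N]$. By Poisson tail bounds, this fails with probability at most $Ce^{-cN}$. A regular round has enough labels.

Condition on the color, the planted traces, the counts, the labels, and the times of all rings. Do not condition on which atoms produce the nonplanted rings. These atoms are then independent. Under color $i$, each is $z_i$ with weight 1 or any given common atom with weight $1/s$.

Thus, in a regular round, a nonplanted step uses one of two matrices, according to the color. Any two rows of either matrix are within $2/s$ in total variation, so (T) holds with $\tau=2$. Its invariant distribution gives mass at least $1/(4S)$ to the first label of each common atom, and
$$\pi(z_1)=0\quad\text{or}\quad\pi(z_1)\in[0.49,0.51].\tag{5.4}$$

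At a planted step, the record $y$ is determined by the conditioned data and differs from the preceding record. That step is realized by $F_y$. We have therefore obtained a schedule satisfying (S).

The color changes only at planted rings. Counting every forced step as a sojourn, a round with $j$ planted rings uses at most $2j+2$ sojourns, including its separator.

### 5.3. Proofs of the lower bounds

*Proof of Proposition 5.3.* Couple the two models so that their traces agree. When all rounds are regular, the atoms that ring can be given the same labels, and the records then coincide. The two observed laws are therefore within $Cqe^{-cN}\le0.01$ in total variation.

Let $D_j$ be the set of first labels of the plain atoms (in the slow model) or common atoms (in the fast model) of round $j$. Given their sizes, these are independent uniform subsets of the labels. In regular rounds, their sizes are at least $0.99s$. By hypergeometric tail bounds, all intersections $D_j\cap D_{j'}$ have at least $S/100$ elements, except with probability $q^2e^{-cS}$. In that case, (O) holds with $\gamma=1/400$, including for the matrices $F_y$.

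Call a schedule *good* if all its rounds are regular, these intersections are large, and, in the fast model, $K\le900qr$. By (5.3), the bound on $K$ found above has expectation at most $q(8r+2)\le9qr$. Markov's inequality now shows that each model is good with probability at least $0.98$. A good schedule is of the required kind and has at most $900qr\le n'/4$ forced steps.

Let $Z$ be the number of times $t\le n'$ with $|\widehat\pi_t(z_1)-1/4|\le1/8$. Since the observed laws are close, either $P(Z\le n'/2)\ge0.49$ in the slow model or $P(Z>n'/2)\ge0.49$ in the fast model.

Intersect the relevant event with the event that the schedule is good. The intersection has probability at least $0.47$. On it, (5.1) or (5.4) shows that the error is at least $0.1$ at $n'/4$ or more times. Some good schedule therefore has loss at least $0.47\cdot0.01\cdot n'/4\ge c_0qN$. □

*Proof of Theorem 5.1.* The upper bound follows from Corollary 4.2, or from a constant estimate. For the lower bound, take $r=\lambda=\lfloor c_1S^{1/3}\rfloor$ with $c_1$ a small absolute constant, and put
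$$q=\min\Big\{\Big\lfloor\frac B{1800r}\Big\rfloor,\Big\lfloor\frac n{N+1}\Big\rfloor\Big\}.$$
For large $S$, we have $1\le q\le e^{\sqrt S}\le e^{N/C_0}$, so Proposition 5.3 applies. Both kinds of schedule have $K\tau\le B$.

Prolong the last sojourn to time $n$. This does not affect the tracker's loss up to time $n'$. That loss is at least $c_0qN\ge c\min\{n,S^{1/3}B\}$. □

*Proof of Theorem 5.2.* Take $q=1$, $r=\lceil C_1R\rceil$, and $\lambda=\lceil C_1(R+\Gamma\Lambda)\rceil$, where $C_1$ is a large absolute constant. If the conclusion fails for a sufficiently small $c$, then $C_0r\lambda^2\le S$. Proposition 5.3, with the last sojourn prolonged to time $n$, gives a schedule with $\mathcal L\ge c_0r\lambda$.

If this schedule is slow, it has a single sojourn, of length $n\ge S\ge6\lambda\Lambda$. Thus $W_\Lambda=0$, and the assumed bound gives $\mathcal L\le6R\lambda$. If it is fast, the assumed bound and (2.1) give $\mathcal L\le1800r(R+\Gamma\Lambda)$. For large $C_1$, both quantities are smaller than $c_0r\lambda$, a contradiction. □

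## 6. Application—Random search with a Markovian parameter

We return to the setting of [17]. Let $\{\theta_t\}$ be a finite Markov chain with transition matrix $I+\varepsilon Q$, where $Q=(q_{ij})$ is a generator, and put $\bar q=\max_i|q_{ii}|$. Given the entire path of $\theta$, let $X$ move according to $A_t=A(\theta_{t-1})$. When $X$ is a random search, we estimate the current optimum by a maximizer $\widehat x_t$ of $\widehat\pi_t$.

**COROLLARY 6.1.** *Suppose that the matrices $A(\theta)$ satisfy* (T) *and* (O). *The tracker of Corollary* 4.2(i) *satisfies*
$$\frac1n\sum_{t=1}^n\mathbf E|\widehat\pi_t-\pi_t|^2\le C\gamma^{-1}\ell^5S^{1/3}\tau\Big(\varepsilon\bar q+\frac1n\Big).\tag{6.1}$$
*Suppose also that the optimum $x^*_t$ satisfies $\pi_t(x_t^*)\ge\pi_t(x)+\alpha$ for all $x\ne x_t^*$ and some $\alpha>0$. Then $n^{-1}\sum_tP(\widehat x_t\ne x_t^*)$ is at most $2/\alpha^2$ times the right-hand side of* (6.1).

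*Proof.* Condition on $\theta$, apply Corollary 4.2, and use $\mathbf EK\le1+\varepsilon\bar qn$. If $\widehat x_t\ne x_t^*$, the errors in these two coordinates differ by at least $\alpha$. Hence $|\widehat\pi_t-\pi_t|^2\ge\alpha^2/2$. □

The tracker uses none of $\varepsilon$, $Q$, and $A(\cdot)$, and its bound does not depend on the number of regimes. Overlap can often be checked when the mixing time cannot. For example, consider a Metropolis search with Gibbs invariant distribution at temperature $T$. If the objective functions of any two regimes differ by at most $a$ at every state, then (O) holds with $\gamma=e^{-2a/T}$, whatever their barriers.

*Remark 6.2.* Theorem 5.1 concerns arbitrary schedules, and the fast model contains sojourns of length one. For Markovian parameters alone, a simpler argument shows that a factor of at least $cS^{1/4}$ is necessary.

Take an even number of labels, $n=\lfloor c_2\sqrt S\rfloor$ with $c_2$ small, and $\varepsilon=n^{-1/2}$. Let two regimes flip with probability $\varepsilon$, and let every row of $A(i)$ be $\frac12\delta_{z_i}+\frac12\mathrm{Unif}(\text{labels})$. Compare this with a homogeneous chain in which the labels are split at random into two equal halves, colored 0 and 1. That chain flips the color of its current state with probability $\varepsilon$. Given the new color $i$, it samples from $\frac12\delta_{z_i}+\frac12\mathrm{Unif}(\text{half }i)$.

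The two trajectories can be coupled to agree unless a label repeats, which has probability $O(c_2^2)$. In both models, $K\tau$ has expectation $O(\sqrt n)$. But $\pi_t(z_1)$ is 0 or $1/2$ in the first and $1/4$ in the second, so every tracker loses at least $cn$ in one of them.

Thus the optimal exponent for this subclass lies between $1/4$ and $1/3$, and we do not determine it. We have also not optimized the logarithmic factors, and our bounds involve the largest mixing time rather than that of each sojourn.
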